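\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}

\title{Restoring the Symmetry between Privacy and Communication Constraints in Distributed Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the relation between $b$-bit communication constraints and $\eps$-local differential privacy (LDP) in non-interactive estimation. For many particular tasks the two have the same sample complexity when $e^\eps\approx 2^b$, but Chen, Kairouz and \"Ozg\"ur (2021) found that sparse distribution estimation breaks this symmetry. We show that one change restores it for every problem. If a constant fraction of the samples come from an arbitrary background distribution, revealed to the server, then the two constraints are equivalent up to absolute constants. This holds for every statistical model and every parameter, under losses that include squared error, total variation and testing error. Imposing both constraints then costs no more than imposing the stricter one. For $\eps\le1$ we obtain a characterization: the ordinary LDP sample complexity of any problem is, up to constants, $\eps^{-2}$ times its one-bit sample complexity with a background.

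We then determine how far the symmetry can break. The worst-case ratio of the two sample complexities is $\Theta(1/\gamma)$ with a background of mass $\gamma$, $\Theta(D^2)$ for polynomial functionals of degree $D$, and $\Theta(1/\beta)$ for Lipschitz functionals at accuracy $\beta$. For an arbitrary test using $n$ clients it is $\Theta(n)$. These results allow each client its own random seed shared with the server. We show that common randomness or interaction can create a nearly quadratic gap even with a background.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
When data is held by many clients, a server usually sees only short or privatized messages. These two restrictions have different motivations, yet they often lead to the same answers. For example, the squared $\ell_2$ error of estimating a distribution on $d$ symbols from $n$ clients, each sending a $b$-bit $\eps$-LDP message, has order $d/(n\min(B,d))$ for large $n$ \citep{cko20}, where
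\begin{equation}\label{eq:B}
B=B(b,\eps)\triangleq\min\left(2^b,\ e^\eps,\ (e^\eps-1)^2\right).
\end{equation}
Thus $b$ bits are worth about as much as privacy level $b\ln2$, and only the stricter constraint matters. Parallel results are known for other estimation and testing problems \citep{act19a,bho20,bco20}. They are obtained one problem at a time, by computing both rates and comparing them.

The symmetry is not universal. \citet{cko21} showed that, for $2^b\le s$ and large $n$, an $s$-sparse distribution can be estimated from $b$-bit messages with error $O(s/(n2^b))$, independently of $d$. Under LDP, a factor $\log(d/s)$ is unavoidable \citep{akls21}. They pointed out that this failure leaves no clear way to predict the limits under joint constraints. It also raises more basic questions. For which problems does the symmetry hold, what makes it fail, and how large can the failure be?

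\paragraph{Our contributions}
We answer these questions for non-interactive estimation. Suppose that a fraction $\gamma$ of the samples comes from an arbitrary \emph{background} distribution, which is chosen after the encoders and is revealed to the server. Tolerating a background is a weaker requirement than the usual robustness to contamination, in which the server is not told the contaminating distribution.

Our main theorem converts any $b$-bit scheme with $n$ clients that tolerates a background into a $b$-bit, $(b\ln2)$-LDP scheme with $O(n/\gamma)$ clients and at most twice the risk. It makes no assumption on the sample space, the model, the parameter or the sample size. It also converts between any two pairs $(b,\eps)$ and $(b',\eps')$, at an exchange rate given by \eqref{eq:B}. For $\eps\le1$ there is a converse: a problem can be solved privately if and only if it can be solved with one-bit messages in the presence of a background, with sample sizes related by the factor $\eps^{-2}$. In particular, the dimension-free rate of \citet{cko21} cannot survive a background.

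Many problems tolerate some background automatically. This gives the bounds in Table~\ref{tbl}, whose middle three rows involve no background in their statements.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Problem & Worst-case $N/n$ & Theorems\\ \hline
any problem, background of mass $\gamma$ & $\Theta(1/\gamma)$ & \ref{thm:main}, \ref{thm:tight}\\ \hline
polynomial functional of degree $D$ & $\Theta(D^2)$ & \ref{thm:nobg}, \ref{thm:tight}\\ \hline
$\TV$-Lipschitz functional, accuracy $\beta$ & $\Theta(1/\beta)$ & \ref{thm:nobg}, \ref{thm:tight}\\ \hline
any test & $\Theta(n)$ & \ref{thm:nobg}, \ref{thm:tight}\\ \hline
background of mass $1/2$, $R$ common random bits & $O(2^R)$, $\Omega(2^R/R^3)$ & \ref{thm:limits}\\ \hline
\end{tabular}
\caption{The number $N$ of $(b\ln 2)$-LDP clients needed to replace $n$ clients with $b$ bits. In rows 2 and 3 the model consists of all distributions. The lower bounds in rows 2, 3 and 5 are for $b=1$.}\label{tbl}
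\end{table}

The proof has two ideas. First, the private clients need not reproduce the original messages. It is enough to estimate the message probabilities without bias and with small enough covariance, however nonlinear the original estimator is. Second, a suitable background makes this possible. The advantage of a non-private client is that its answer to a question about a rare event has very small variance. We choose the background so that the events that remain rare overlap very little. One private client can then answer many of these questions at once.

\paragraph{Notation and setup}
A \emph{problem} consists of a measurable space $\cX$, a class $\cP$ of distributions on it, and a map $\theta$ from $\cP$ to a real Hilbert space $\cH$. The loss is $\|\hat\theta-\theta(p)\|^2$. Squared Hellinger distance, Hamming loss and $0$--$1$ loss have this form. So do $\ell_1$ and total variation ($\TV$) distance, because $|a-a'|=\int(\ind\{t\le a\}-\ind\{t\le a'\})^2dt$. Rounding an estimate to a nearest admissible value multiplies the loss by at most $4$. A \emph{test} is a problem with $\theta(p)\in\{\pm1\}$. It is \emph{solved} if the error probability is at most $0.1$ for every $p\in\cP$.

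The samples are i.i.d. Client $i$ holds a sample $X_i$ and a random seed that it shares with the server. Seeds are independent of each other and of the data, as are the hash functions of \citet{cko21}. The client sends one message, which may also use private randomness. Its \emph{report} $Y_i$ is the seed together with the message. Reports take finitely many values, and we write $W_i(y|x)$ for their conditional law. We call $W_i$ a \emph{$(b,\eps)$-encoder} if the message takes at most $2^b$ values and $W_i(y|x)\le e^\eps W_i(y|x')$ for all $x,x',y$. Here $b\ge1$ is an integer and $\eps>0$. Either one, but not both, may be $\infty$.

For $0\le\gamma\le1/2$, the minimax risk with a background is
\[
r_\gamma(n,b,\eps)\triangleq\inf_{W^n,\,(T_\nu)}\ \sup_{p\in\cP}\ \sup_\nu\ \E_{(1-\gamma)p+\gamma\nu}\|T_\nu(Y^n)-\theta(p)\|^2 .
\]
Here $\nu$ ranges over all distributions on $\cX$. The estimator $T_\nu$ may depend on $\nu$, while the $(b,\eps)$-encoders $W^n$ may not. Thus $r_0$ is the ordinary minimax risk. We write $\bar r_\gamma$ for the risk under contamination, where the estimator may not depend on $\nu$ either. Clients can add a fixed background themselves, so $r_0\le r_\gamma\le\bar r_\gamma$. The sample complexity is
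\[
\SC_\gamma(\delta,b,\eps)\triangleq\min\{n\ge0: r_\gamma(n,b,\eps)\le\delta\}.
\]
When two pairs $(b,\eps)$ and $(b',\eps')$ appear, we write
\[
B=B(b,\eps),\qquad B'=B(b',\eps'),\qquad \Gamma=\max(1,B/B').
\]
All constants $C,c>0$, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

\paragraph{Related works}
Passing from privacy to communication is well understood. Private messages can be compressed by rejection sampling \citep{bs15,ft21}, and communication lower bounds can be carried over to LDP \citep{dr19}. The general route known to us in the other direction goes through statistical queries, to which both models are polynomially equivalent \citep{bd98,klnrs11,svw16}; see \citet{df20} for the non-interactive case. That route replaces $n$ one-bit clients by $n$ queries of tolerance about $1/n$, and hence by $\tilde O(n^3)$ private clients. Such a loss is too large to compare rates. \citet{jmr20} prove an equivalence of a different kind, between two-party communication problems and sequentially interactive private problems built from them. In the central model, robust estimators can be made private \citep{auz23,hkmn23}, by reductions that need access to the whole dataset.

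Our proofs use several known tools. The decoder is a Poissonized U-statistic, and its analysis compares the decomposition of \citet{h48} with the Poisson chaos expansion \citep{lp11}. It is related in spirit to the less noisy order on channels, which tensorizes and is characterized by $\chi^2$ domination \citep{mp18}. The background is a log-optimal portfolio \citep[Chapter~16]{ct06}, and the encoder ends with local hashing \citep{wblj17}. To our knowledge, the resulting conversion and characterization are new.

\paragraph{Organization}
Section~\ref{sec:results} states the results. Section~\ref{sec:decoder} describes the decoder, and Section~\ref{sec:schemes} constructs the encoders and derives the two main theorems. Section~\ref{sec:limits} treats common randomness, interaction and search problems. Section~\ref{sec:end} lists open problems. The remaining proofs are in Appendix~\ref{sec:proofs}.

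\section{Main Results}\label{sec:results}
Our first theorem compares any two sets of constraints on any problem.

\begin{theorem}\label{thm:main}
The following hold for every problem.
\begin{enumerate}
\item Let $0<\gamma\le1/2$ and $N\ge C\,\Gamma n/\gamma$. Then
\[
r_\gamma(N,b',\eps')\le2\,r_\gamma(n,b,\eps)\qquad\text{and}\qquad \bar r_{\gamma/2}(N,b',\eps')\le2\,\bar r_\gamma(n,b,\eps).
\]
\item If $e^\eps\le2^b$, then $r_\gamma(n,b,\infty)\le r_\gamma(n,\infty,\eps)$ for all $0\le\gamma\le1/2$.
\end{enumerate}
\end{theorem}

The first part is the main result. The second is an exact version of the known compression arguments. For constant $\gamma$, the first part says that the sample complexity depends on $(b,\eps)$ only through $B(b,\eps)$, up to constant factors in the sample size and the risk. Since $B(b,\eps)$ equals either $B(b,\infty)$ or $B(\infty,\eps)$, the conclusion of \citet{cko20} on joint constraints extends to all problems with a background.

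\begin{corollary}[Joint constraints]
For every problem, all finite $b,\eps$ and $0<\gamma\le1/2$,
\[
\SC_\gamma(2\delta,b,\eps)\le\frac C\gamma\,\max\big(\SC_\gamma(\delta,b,\infty),\ \SC_\gamma(\delta,\infty,\eps)\big).
\]
\end{corollary}

In the high-privacy regime, tolerating a background is also necessary. The middle quantity below is the ordinary LDP sample complexity, and the outer ones involve no privacy.

\begin{theorem}\label{thm:char}
For every problem, every $b$, every $\delta>0$ and $0<\eps\le1$,
\[
\frac{c}{\eps^2}\,\SC_{1/2}(2\delta,1,\infty)\ \le\ \SC_0(\delta,b,\eps)\ \le\ \frac C{\eps^2}\,\SC_{1/2}(\delta/2,1,\infty).
\]
\end{theorem}

So, up to constant factors, one-bit messages and $1$-LDP are equally powerful for a problem exactly when a known background does not increase its one-bit sample complexity. For sparse distributions we get the following.

\begin{corollary}[Sparse distributions]\label{cor:sparse}
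Let $\cP$ be the $s$-sparse distributions on $[d]$, with $2\le s\le d/100$, and let $\theta(p)=p\in\R^d$. Then for $n\ge1$ and $0<\gamma\le1/2$,
\[
r_\gamma(n,b,\infty)\ge c\,\min\left(\frac1s,\ \frac{\gamma\,s\log(d/s)}{n2^b}\right).
\]
\end{corollary}

The rate $s/(n2^b)$ therefore requires $\gamma=O(1/\log(d/s))$, however large $n$ is. Next we give consequences in which no background appears.

\begin{theorem}\label{thm:nobg}
\begin{enumerate}
\item Let $\cP$ consist of all distributions on $\cX$, and let $\theta(p)=\E_p\,\phi(X_1,\dots,X_D)$ for a bounded kernel $\phi$. Then $r_0(N,b',\eps')\le4\,r_0(n,b,\eps)$ for $N\ge CD^2\Gamma n$.
\item Let $\cP$ consist of all distributions on $\cX$, and let $\|\theta(p)-\theta(p')\|\le\TV(p,p')$. If $r_0(n,b,\eps)\le\beta^2$ with $0<\beta\le1/2$, then $r_0(N,b',\eps')\le8\beta^2$ for $N\ge C\Gamma n/\beta$.
\item Every test solved by $n$ clients under $(b,\eps)$ is solved by $O(\Gamma n^2)$ clients under $(b',\eps')$.
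\end{enumerate}
\end{theorem}

The first part gives the symmetry, with no further assumption, for means, covariances, collision probabilities, rank correlations and other functionals of bounded degree. None of the factors above can be improved in general.

\begin{theorem}\label{thm:tight}
Let $\eps=\infty$ and $b'=\infty$.
\begin{enumerate}
\item For all $b$ and $0<\gamma\le1/2$, there are problems and arbitrarily large $n$ with $r_\gamma(n,b,\infty)\le1/100$, for which $r_0(N,\infty,\eps')\ge1/8$ unless $N=\Omega(n2^b/(\gamma B'))$.
\item For $b=1$ and $\eps'=1$, the factors $D^2$ and $1/\beta$ in Theorem~\ref{thm:nobg} have the optimal order.
\item For all $b$ and $n\ge18$, there is a test that is solved by $n$ clients with $b$ bits and requires $\Omega(n^22^b/B')$ clients under $\eps'$-LDP.
\end{enumerate}
\end{theorem}

Finally, we examine the restrictions in our model. A \emph{common coin} is a random string seen by the server and all clients, and the risk is averaged over it. In a \emph{sequentially interactive} scheme, each encoder may depend on a common coin and on earlier reports.

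\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item For schemes with $R$ common random bits, Theorem~\ref{thm:main}(1) holds with $N\ge C2^R\Gamma n/\gamma$. If the background may depend on the coin, then Theorems~\ref{thm:main} and~\ref{thm:char} hold as stated for every $R$.
\item For every $R\ge1$, there is a test that is solved under every background of mass $1/2$ by $O(R^32^R)$ one-bit clients with $R$ common bits. Even with no background, it requires $\Omega(4^R)$ sequentially interactive $1$-LDP clients.
\item For every $k\ge2$, there is a class of distributions for which $6k$ one-bit clients, with no common coin, find a point of the support with probability $0.9$ under every background of mass $1/20$. Even with no background, this requires $\Omega(k^2/\log k)$ sequentially interactive $1$-LDP clients.
\item For $0<\delta\le 1$, the transcript of any sequentially interactive scheme with $n$ one-bit clients can be simulated to $\TV$ distance $\delta$ by $O(n^2/\delta^2)$ sequentially interactive $1$-LDP clients.
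\end{enumerate}
\end{theorem}

Thus the linear conversion fails with common randomness or interaction, and it fails for search problems, which have many valid answers. By the last part, both counterexamples are as strong as possible up to logarithmic factors.

\section{A Generic Decoding Algorithm}\label{sec:decoder}
Fix encoders $W^n$ and an estimator $T(Y^n)$, which we call the \emph{source} scheme. Let $\cJ$ be the set of pairs $j=(i,y)$ such that $W_j(x)\triangleq W_i(y|x)$ is not identically zero. The coordinates of a vector in $\R^\cJ$ with first index $i$ form its $i$-th \emph{block}. A \emph{profile} is a vector whose blocks are probability vectors. For a finite signed measure $\mu$, let $(\mu W)_j=\int W_j\,d\mu$. If the samples follow $\mu$, the reports are independent, and their laws are the blocks of the profile $q=\mu W$. We write $\E_q$ for expectation under this product law.

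The mean of $T$ is $F(q)$, where
\[
F(z)\triangleq\sum_{y_1,\dots,y_n}T(y_1,\dots,y_n)\prod_{i=1}^n z_{i,y_i},\qquad z\in\R^\cJ .
\]
Suppose that each new client supplies a random vector $Z$ such that $a+Z$ is an unbiased estimate of $q$, for a known vector $a$. We estimate the polynomial $F(q)$ without bias from these vectors. Below, $\partial_v$ is the derivative in direction $v$.

\begin{algo}[Decoding]\label{alg:dec}
The parameters are $T$, a vector $a$, a reference profile $u$ and a number $\lambda>0$.
\begin{enumerate}
\item Draw $K\sim\Poi(\lambda)$ and collect $Z_1,\dots,Z_K$ from $K$ clients.
\item Set $V_l=PZ_l$, where $(Pz)_{i,y}\triangleq z_{i,y}-u_{i,y}\sum_{y'}z_{i,y'}$.
\item Return $\displaystyle\tilde T=\Big[\prod_{l=1}^K\big(1+\lambda^{-1}\partial_{V_l}\big)F\Big](u+Pa)$.
\end{enumerate}
\end{algo}

The next lemma shows that a second-moment condition on one client controls the risk of the whole estimator.

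\begin{lemma}\label{lem:dec}
Let $q$ be a profile, and let $Z_1,Z_2,\dots$ be i.i.d.\ copies of a finitely valued vector $Z$. Suppose that, for some $\eta>0$ and all $g\in\R^\cJ$,
\begin{equation}\label{eq:cond}
a+\E Z=q,\qquad q\ge\eta u,\qquad \E\langle g,Z\rangle^2\le\frac{\eta\lambda}2\sum_jg_j^2(q_j+u_j).
\end{equation}
Then $\E\tilde T=\E_qT$, and $\E\|\tilde T-\vartheta\|^2\le\E_q\|T-\vartheta\|^2$ for every $\vartheta\in\cH$.
\end{lemma}

\paragraph{Fixing the number of clients}
With $N\ge\lfloor2\lambda\rfloor$ clients, the server draws $K$ conditioned on $K\le N$. Markov's inequality gives $\Pr\{K>N\}\le\lambda/(N+1)\le1/2$. So the conditioning multiplies the expectation of a nonnegative loss by at most $2$. This is the only source of the factor $2$ in Theorem~\ref{thm:main}, which can be brought arbitrarily close to $1$ by increasing $C$.

\section{Non-interactive Conversion Schemes}\label{sec:schemes}
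We now construct encoders that satisfy \eqref{eq:cond}. The result is the following lemma. The new clients have samples from $\mu$, and the server matches the performance of the source scheme on a modified distribution $\bar\mu$.

\begin{lemma}\label{lem:convert}
Let $W^n$ be $(b,\eps)$-encoders, and let $C_0=7500$. There are a distribution $\nu^*$ and a single $(b',\eps')$-encoder $Q$ with the following property. For every estimator $T$, every $\tau\in[0,2]$, every finite signed measure $\sigma$ and every $\lambda>0$, there is a statistic $\tilde T$ of $\Poi(\lambda)$ reports of $Q$ such that
\[
\E_\mu\|\tilde T-\vartheta\|^2\le\E_{\bar\mu}\|T(Y^n)-\vartheta\|^2\qquad\text{for all }\vartheta\in\cH,
\]
whenever $\mu$ and $\bar\mu=\tau\mu+\sigma$ are distributions and one of the following holds:
\begin{enumerate}
\item[(A)] $\tau\le1$, $\ \bar\mu\ge\mu/2$, and for some $\alpha>0$ we have $\bar\mu\ge\alpha\nu^*$ and $\lambda\ge C_0\Gamma n/\alpha$;
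\item[(B)] $\eps\le1$ and $\lambda\ge C_0n\eps^2\max(1,1/B')$.
\end{enumerate}
\end{lemma}

We prove it with Scheme~A for $\eps>1$ and with Scheme~B for $\eps\le1$. Both are built from the same encoder.

\subsection{The basic encoder: sparse selection and hashing}
Suppose we are given functions $f_j:\cX\to[0,1]$ and weights $\pi_j>0$, for $j\in\cJ$, such that
\begin{equation}\label{eq:load}
\ell(x)\triangleq\sum_j\pi_jf_j(x)\le1\qquad\text{for all }x.
\end{equation}
The client is given a long random list of questions, in which question $j$ appears $\pi_j$ times on average. By \eqref{eq:load}, it expects at most one positive answer, so it only needs to point to one position in the list.

\paragraph{Encoding}
Let $L=\lceil\sum_j\pi_j\rceil$ and $k=\min(2^{b'},\lceil e^{\eps'}\rceil)\ge2$. Let $t=(e^{\eps'}-1)/(e^{\eps'}+k-1)$, with $t=1$ if $\eps'=\infty$. By \eqref{eq:load} and Bernoulli's inequality,
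\[
\kappa(x)\triangleq\frac1L\sum_{m=0}^{L-1}\Big(1-\frac{\ell(x)}L\Big)^m\ge\frac1L\sum_{m=0}^{L-1}\Big(1-\frac mL\Big)\ge\frac12 .
\]

\begin{algo}[Encoding]\label{alg:enc}
The seed consists of i.i.d.\ labels $J_1,\dots,J_L$ and an independent uniformly random function $h:\{0,\dots,L\}\to[k]$. Each label equals $j$ with probability $\pi_j/L$. Otherwise it is a null label, whose function is zero. On input $x$:
\begin{enumerate}
\item Mark each position $m\in[L]$ independently with probability $f_{J_m}(x)$.
\item If there is a mark, then with probability $1/(2\kappa(x))$ let $A$ be the first marked position. In all other cases let $A=0$.
\item With probability $t$ send $M=h(A)$. Otherwise send a uniformly random $M\in[k]$.
\end{enumerate}
\end{algo}

For every seed, the probability of each message lies between $(1-t)/k$ and $t+(1-t)/k$. For finite $\eps'$ the ratio of these is $e^{\eps'}$. So this is a $(b',\eps')$-encoder.

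\paragraph{Decoding}
The server computes
\[
\xi_m=\frac{\ind\{h(m)=M\}-1/k}{t(1-1/k)},\qquad \hat f_j=\frac2{\pi_j}\sum_{m\in[L]:\,J_m=j}\xi_m .
\]

\begin{lemma}\label{lem:enc}
For every input $x$ and every $g\in\R^\cJ$,
\[
\E\hat f_j=f_j(x),\qquad \E\langle g,\hat f\rangle^2\le4\sum_j\frac{g_j^2}{\pi_j}\Big(f_j(x)+\frac{24}{B'}\Big).
\]
\end{lemma}

\subsection{Conversion Scheme~A: a log-optimal background}
Let $\eps>1$ and $m_j=\sup_xW_j(x)$. A report is at most as likely as its seed, so $\sum_ym_{i,y}\le2^b$. Privacy gives $\sum_ym_{i,y}\le e^\eps$. Since $(e^\eps-1)^2\ge e^\eps$ for $\eps>1$, it follows that
\begin{equation}\label{eq:leak}
\sum_jm_j\le nB .
\end{equation}
We choose the background so as to nearly maximize $\sum_jm_j\ln(\nu W)_j$.

\begin{lemma}\label{lem:kelly}
There are a profile $u$ with positive entries and a distribution $\nu^*$ such that
\[
\nu^*W\ge u/2\qquad\text{and}\qquad\sum_j\frac{m_jW_j(x)}{u_j}\le nB\quad\text{for all }x.
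\]
\end{lemma}

\paragraph{Encoding}
Use Algorithm~\ref{alg:enc} with
\[
f_j=\frac{W_j}{m_j},\qquad \pi_j=\frac{m_j}{2n}\Big(1+\frac{m_j}{Bu_j}\Big).
\]
Condition \eqref{eq:load} follows from $\sum_jW_j(x)=n$ and Lemma~\ref{lem:kelly}.

\paragraph{Decoding}
Use Algorithm~\ref{alg:dec} with $Z_j=\tau m_j\hat f_j$, $a=\sigma W$ and the profile $u$. Assume (A), and let $q=\bar\mu W$. Then $a+\E Z=q$, and $q\ge\eta u$ with $\eta=\alpha/2$. We have $m_j/\pi_j\le2n$, $\ m_j^2/\pi_j\le2nBu_j$ and $\mu W\le2q$. So Lemma~\ref{lem:enc} gives
\[
\E\langle g,Z\rangle^2\le8n\sum_jg_j^2\Big((\mu W)_j+\frac{24B}{B'}u_j\Big)\le192\,\Gamma n\sum_jg_j^2(q_j+u_j).
\]
Hence \eqref{eq:cond} holds once $\lambda\ge768\,\Gamma n/\alpha$. Lemma~\ref{lem:dec} now proves Lemma~\ref{lem:convert} for $\eps>1$.

\subsection{Conversion Scheme~B: highly private sources}
A highly private source needs no background, because each of its reports already has nearly the same probability under all inputs. For finite $\eps$, define
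\begin{equation}\label{eq:floor}
w_j=\inf_xW_j(x),\qquad \eta_i=\sum_yw_{i,y},\qquad u_{i,y}=\frac{w_{i,y}}{\eta_i},\qquad f_j=\frac{W_j-w_j}{(e^\eps-1)w_j}.
\end{equation}
Privacy implies $w_j>0$, $\ e^{-\eps}\le\eta_i\le1$ and $0\le f_j\le1$. Now let $\eps\le1$, and let $\nu^*$ be arbitrary. Since $\alpha\le1$ and $\eps^2\le\min(1,B)$, condition (A) implies (B), so we assume (B).

\paragraph{Encoding}
Use Algorithm~\ref{alg:enc} with these $f_j$ and $\pi_j=u_j/n$. The weights sum to $1$, so \eqref{eq:load} holds.

\paragraph{Decoding}
Use Algorithm~\ref{alg:dec} with $Z_j=\tau(e^\eps-1)w_j\hat f_j$, $\ a=\tau w+\sigma W$ and the profile $u$. With $q=\bar\mu W$, we have $a+\E Z=q$ and $q\ge w\ge u/e$. Using $\tau\le2$, $\ w\le u$ and $(e^\eps-1)^2\le3\eps^2$, Lemma~\ref{lem:enc} gives
\[
\E\langle g,Z\rangle^2\le48\,n\eps^2\Big(1+\frac{24}{B'}\Big)\sum_jg_j^2u_j .
\]
Since $2e\cdot48\cdot25\le C_0$, condition \eqref{eq:cond} holds with $\eta=1/e$. This completes the proof of Lemma~\ref{lem:convert}.

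\subsection{Conversion Scheme~C: exact compression}
Let $W_i$ be $\eps$-LDP with $e^\eps\le2^b$. We simulate it exactly with $b$ bits, in the notation of \eqref{eq:floor}. If $\eta_i=1$, the report does not depend on the sample, so assume $\eta_i<1$.

\paragraph{Encoding}
The seed consists of i.i.d.\ draws $y_0,\dots,y_{2^b-1}$ from $u_i$. The client marks each position $m\ge1$ independently with probability $f_{i,y_m}(x)$. Averaged over the seed, a position is marked with probability $(1-\eta_i)/((e^\eps-1)\eta_i)$, for every $x$. So the probability of no mark is at most $\exp(1-1/\eta_i)\le\eta_i$. The client sends the first marked position, or $0$ if there is none. It uses an independent coin to replace some messages by $0$, so that $0$ is sent with probability exactly $\eta_i$.

\paragraph{Decoding}
On message $m$, the server outputs $y_m$. Given $m\ne0$, the output has law proportional to $u_{i,y}f_{i,y}(x)$, which is $(W_i(\cdot|x)-w_i)/(1-\eta_i)$. Given $m=0$, it has law $u_i$. Overall it has law $W_i(\cdot|x)$. This proves Theorem~\ref{thm:main}(2).

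\subsection{Completing the proofs of Theorems~\ref{thm:main} and~\ref{thm:char}}
Take a source scheme $(W^n,(T_\nu))$, and let $\mu=(1-\gamma)p+\gamma\nu$. The server knows $\nu$, and applies Lemma~\ref{lem:convert} with
\[
T=T_{(\nu+\nu^*)/2},\qquad\tau=1,\qquad\sigma=\frac\gamma2(\nu^*-\nu).
\]
Then $\bar\mu=(1-\gamma)p+\gamma(\nu+\nu^*)/2$, so (A) holds with $\alpha=\gamma/2$ and $\lambda=2C_0\Gamma n/\gamma$. Taking $\vartheta=\theta(p)$, the risk of $\tilde T$ is at most the worst-case risk of the source. The encoder $Q$ does not depend on $\nu$. Fixing the number of clients gives the first inequality of Theorem~\ref{thm:main}(1).

For the second inequality, let $\mu=(1-\gamma/2)p+(\gamma/2)\nu$ with $\nu$ unknown. Take $\tau=1-\gamma/2$ and $\sigma=\gamma\nu^*/2$. Again (A) holds with $\alpha=\gamma/2$. Moreover $\bar\mu\ge(1-\gamma)p$, so $\bar\mu=(1-\gamma)p+\gamma\nu'$ for some distribution $\nu'$, and the guarantee of the source applies.

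The upper bound in Theorem~\ref{thm:char} follows from Theorem~\ref{thm:main}(1), because $r_0\le r_{1/2}$, $\ B(1,\infty)=2$ and $B(b,\eps)\ge\eps^2$. For the lower bound, take an $\eps$-LDP source for the problem without background, and let $(b',\eps')=(1,\infty)$. Given $\mu=(p+\nu)/2$, the server uses $\tau=2$ and $\sigma=-\nu$, so that $\bar\mu=p$. Condition (B) holds with $\lambda=C_0n\eps^2$. Therefore
\[
r_{1/2}\big(\lfloor2C_0n\eps^2\rfloor,1,\infty\big)\le2\,r_0(n,b,\eps),
\]
which proves Theorem~\ref{thm:char}.

\section{Common Randomness, Interaction and Search}\label{sec:limits}
This section proves Theorem~\ref{thm:limits}. Our lower bounds use the following version of the contraction inequality of \citet{djw13}. Reports that never occur are omitted from all sums.

\begin{lemma}\label{lem:contract}
Let $Q$ be an $\eps'$-LDP channel, $w_y=\inf_xQ(y|x)$ and $B'=B(\infty,\eps')$. For all distributions $\mu,\mu'$,
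\[
\sum_y\frac{(\mu Q(y)-\mu'Q(y))^2}{w_y}\le2B'\,\TV(\mu,\mu')^2 .
\]
Moreover, if $NB'\,\TV(\mu,\mu')^2\le1/4$, then every estimator based on $N$ such reports has average risk at least $\|\theta(\mu)-\theta(\mu')\|^2/8$ on the pair $\mu,\mu'$.
\end{lemma}

\paragraph{Converting schemes with a common coin}
For each coin value $\omega$, Lemma~\ref{lem:convert} provides $\nu^*_\omega$ and $Q_\omega$. If the background may depend on $\omega$, we apply the arguments of Section~\ref{sec:schemes} for each $\omega$ and average. Otherwise we define $\sigma$ using $\nu^*=2^{-R}\sum_\omega\nu^*_\omega$. Then $\bar\mu$ does not depend on $\omega$, and (A) holds for every $\omega$ with $\alpha=2^{-R}\gamma/2$. Averaging over $\omega$ proves part~1.

\paragraph{A test that benefits from a common coin}
A common coin lets all clients examine the same small part of the domain, and a fixed background cannot be large on every part. Let $k=2^R$, $\ t=R+4$ and $\cX=[k]\times[t]\times\{\pm1\}$. For a sign matrix $v\in\{\pm1\}^{k\times t}$, put
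\[
p_v(j,l,z)=\frac{1+zv_{j,l}}{2kt}.
\]
The class $\cP$ consists of those $p_v$ for which all rows of $v$ have the same product, and $\theta$ is this product.

The coin selects a row $J$. For each $l\in[t]$, a group of $m$ clients report whether their sample equals $(J,l,+1)$. Under $\mu=(p_v+\nu)/2$, this event has probability $(1+v_{J,l})/(4kt)+\nu(J,l,+1)/2$. The server reads $v_{J,l}$ correctly unless the empirical frequency is off by at least $1/(4kt)$. By Chebyshev's inequality, the probability of any mistake is at most
\[
\frac1k\sum_{j,l}\frac{16k^2t^2\mu(j,l,+1)}m\le\frac{16kt^2}m .
\]
Hence $160kt^3$ clients solve the test.

Now consider a sequentially interactive $1$-LDP scheme with $N\le k^2/8$ clients. We draw the rows of $v$ independently and uniformly subject to their products, and change the products from $-1$ to $+1$ one row at a time. Fix the common coin and all rows except row $j$. Let $p_0$ be the distribution obtained by setting row $j$ to zero. Then $\Delta=p_v-p_0$ is linear in the row $v_j$, and $\TV(p_v,p_0)=1/(2k)$. Let $Q_i$ be the encoder of client $i$ given the past, and define for complex $\zeta$
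\[
\Lambda(\zeta)=\prod_{i=1}^N\Big(1+\zeta\,\frac{\Delta Q_i(Y_i)}{p_0Q_i(Y_i)}\Big)=\sum_{m\ge0}\Lambda_m\zeta^m .
\]
The likelihood ratio of the transcript is $\Lambda(1)$. Under $p_0$, each fraction has conditional mean zero. By Lemma~\ref{lem:contract} with $B'=e$, it has conditional second moment at most $2/k^2$. So $\E_{p_0}|\Lambda(\zeta)|^2\le(1+8/k^2)^N\le e$ on the circle $|\zeta|=2$. Parseval's identity gives $\E_{p_0}\Lambda_m^2\le e4^{-m}$, and hence
\[
\sum_{m\ge t}\E_{p_0}|\Lambda_m|\le2^{2-t}.
\]
For a fixed transcript, $\Lambda_m$ is a polynomial of degree at most $m$ in $v_j$. Any $t-1$ entries of $v_j$ are uniform under either product. So the terms with $m<t$ have the same average under both products, and changing one product moves the transcript by at most $2^{2-t}$ in $\TV$. All $k$ changes move it by at most $k2^{2-t}=1/4$, whereas solving the test requires distance at least $0.8$. This proves part~2.

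\paragraph{A search problem}
For $v\in\{\pm1\}^k$, let $p_v$ be uniform on $\{(j,v_j):j\in[k]\}\subset\cX=[k]\times\{\pm1\}$. Each client's seed is a uniform point of $\cX$, and the client reports whether its sample equals its seed. This happens with probability $1/(2k)$. When it does, the seed is an exact sample from the data distribution, as in the simulation approach of \citet{act19b}. With $6k$ clients, the first such seed exists and lies in the support with probability at least $1-e^{-3}-1/20\ge0.9$.

Consider a sequentially interactive $1$-LDP scheme with $N\le ck^2/\log k$ clients. Let $G_j$ be the log-likelihood ratio of its transcript between $v$ and $v$ with entry $j$ flipped. The increments of $G_j$ lie in $[-2/k,2/k]$. By Lemma~\ref{lem:contract}, their conditional means under $p_v$ are at most $6/k^2$. For small enough $c$, the total drift is at most $1/4$, and the Azuma--Hoeffding inequality gives
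\[
\Pr{}_{p_v}\{G_j>1/2\}\le e^{-k^2/(128N)}\le\frac1{100k}.
\]
Draw $v$ uniformly. By a change of measure, the probability of the output $(j,v_j)$ is at most $1/(100k)$ plus $\sqrt e$ times the probability of the output $(j,-v_j)$. Summing over $j$, the success probability $S$ satisfies $S\le0.01+\sqrt e\,(1-S)$, so $S<0.63$. This proves part~3.

\paragraph{A quadratic simulation}
We use Theorem~1 of \citet{h16}. For known $a>1$ and $\eta\in(0,1)$, it produces a flip of bias $az$ from a coin of unknown bias $z\le(1-\eta)/a$, using at most $9.5a/\eta$ flips in expectation.

Let $\eta=\delta/(8n)$. To simulate a client, the server draws its seed. Given the seed and the past, let $f_y(x)$ be the probability of the message $y\in\{0,1\}$, and let $q_y=\E_pf_y(X)$. A client who sends a bit of bias $(2-f_y(X))/3$ is $(\ln2)$-LDP. Apply the cited theorem to such bits with $a=3(1-\eta)/2$, and complement the result. This gives a flip of bias $\eta+(1-\eta)q_y/2$, using at most $15/\eta$ clients in expectation.

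The server repeatedly proposes a uniform $y$ and accepts it according to such a flip, as in the Bernoulli race of \citet{dhkn17}. Each trial succeeds with probability at least $1/4$, and the accepted value is within $4\eta$ of $q$ in $\TV$. Over all $n$ clients, the error is at most $\delta/2$ and the expected cost is at most $480n^2/\delta$. Stopping after $960n^2/\delta^2$ clients adds error at most $\delta/2$. This proves part~4.

\section{Concluding Remarks and Open Problems}\label{sec:end}
For non-interactive estimation with independent seeds, any advantage of short messages over private ones disappears once a constant background is added. This accounts both for the symmetry and for the exception found by \citet{cko21}. It also lets one design a scheme under whichever constraint is more convenient, and carry lower bounds in the opposite direction, as in Corollary~\ref{cor:sparse}.

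Three questions remain open. First, the conversion is information-theoretic: Algorithm~\ref{alg:dec} can take exponential time, and the seeds can be long. Second, Lemma~\ref{lem:dec} compares second moments, so it does not give a constant-factor conversion for losses such as $\ell_\infty$. Theorem~\ref{thm:limits}(3) rules out arbitrary losses, but we do not know what happens for arbitrary norms. Third, we have shown that the factor $1/\gamma$ is necessary only when $B'=O(B)$. We do not know whether $O(n(1+B/(\gamma B')))$ clients always suffice.

\appendix
\section{Missing Proofs}\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:dec}}
\emph{Step 1: one client.} Let $V=PZ$ and $z_0=u+Pa$. Since $Pq=q-u$, we have $z_0+\E V=q$. Regard the block $g_i$ as a function of $y$. Then $\langle g,V\rangle=\langle g^\circ,Z\rangle$, where $g_i^\circ=g_i-\E_{u_i}g_i$. The condition $q\ge\eta u$ forces $\eta\le1$, and it gives
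\[
\sum_y(g^\circ_{i,y})^2(q_{i,y}+u_{i,y})=\Var_{q_i}(g_i)+\E_{u_i}(g_i-\E_{q_i}g_i)^2\le\frac2\eta\Var_{q_i}(g_i).
\]
By \eqref{eq:cond}, $\E\langle g,V\rangle^2\le\lambda\sum_i\Var_{q_i}(g_i)$.

Let $\zeta_i\in\R^\cJ$ be the indicator vector of $(i,Y_i)$ minus its mean under $q$. It is supported on block $i$. Put $\Sigma_i=\E_q\zeta_i\zeta_i^\top$, $\ \Sigma=\sum_i\Sigma_i$ and $S=\lambda^{-1}\E VV^\top$. We have just shown that $0\preceq S\preceq\Sigma$.

\emph{Step 2: a monotone functional.} Let $G(z,z')=\langle F(z)-\vartheta,F(z')-\vartheta\rangle$, and write $\partial$ and $\partial'$ for derivatives in $z$ and $z'$. All differential operators below have constant coefficients, so they commute. Since $G$ is a polynomial, their exponential series terminate. For a matrix $H$, put
\[
\mathcal D_H=\sum_{j,j'}H_{jj'}\partial_j\partial'_{j'},\qquad\Psi(H)=\big[e^{\mathcal D_H}G\big](q,q).
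\]
The values of $F-\vartheta$ span a finite-dimensional space. Let $F_1,F_2,\dots$ be its coordinates in an orthonormal basis of that space. Then
\[
\Psi(H)=\sum_h\sum_{m=0}^n\frac1{m!}\big\langle\nabla^mF_h(q),\,H^{\otimes m}\,\nabla^mF_h(q)\big\rangle .
\]
Since $0\preceq S\preceq\Sigma$ implies $S^{\otimes m}\preceq\Sigma^{\otimes m}$, we get $\Psi(S)\le\Psi(\Sigma)$. It remains to identify the two sides with the two risks.

\emph{Step 3: the new estimator.} We have $\E\binom Km=\lambda^m/m!$. So $\E(1+\mathcal A/\lambda)^K=e^{\mathcal A}$ for every such operator $\mathcal A$ with no constant term. By Taylor's formula, $e^{\partial_v}$ is translation by $v$. Using the independence of the $V_l$,
\[
\E\tilde T=\big[e^{\partial_{\E V}}F\big](z_0)=F(q)=\E_qT .
\]
The operators $1+\partial_{V_l}/\lambda$ leave constants unchanged, so
\[
\|\tilde T-\vartheta\|^2=\Big[\prod_{l=1}^K(1+\partial_{V_l}/\lambda)(1+\partial'_{V_l}/\lambda)\,G\Big](z_0,z_0).
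\]
Each term of the product has mean $1+(\partial_{\E V}+\partial'_{\E V}+\mathcal D_S)/\lambda$. Therefore
\[
\E\|\tilde T-\vartheta\|^2=\big[e^{\partial_{\E V}+\partial'_{\E V}+\mathcal D_S}G\big](z_0,z_0)=\Psi(S).
\]

\emph{Step 4: the source estimator.} We have $T(Y^n)=F(q+\sum_i\zeta_i)$, and $F$ is affine in each block. Hence
\[
\|T-\vartheta\|^2=\Big[\prod_{i=1}^n(1+\partial_{\zeta_i})(1+\partial'_{\zeta_i})\,G\Big](q,q).
\]
The $\zeta_i$ are independent and centered, so the expectation is $[\prod_i(1+\mathcal D_{\Sigma_i})G](q,q)$. Two derivatives in the same block annihilate $F$, so $\mathcal D_{\Sigma_i}^2G=0$. We may therefore replace each $1+\mathcal D_{\Sigma_i}$ by $e^{\mathcal D_{\Sigma_i}}$, which gives $\E_q\|T-\vartheta\|^2=\Psi(\Sigma)$. \qed

\subsection*{Proof of Lemma~\ref{lem:enc}}
Position $m$ is the first marked one and has label $j$ with probability $(1-\ell(x)/L)^{m-1}\pi_jf_j(x)/L$. Summing over $m$ and multiplying by $1/(2\kappa(x))$ gives
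\begin{equation}\label{eq:select}
\Pr\{A\ne0,\ J_A=j\}=\pi_jf_j(x)/2 .
\end{equation}
Condition on $A$ and the labels. For $m\ne A$, the value $h(m)$ is uniform and independent of the message and all other values of $h$. So $\E\xi_m=0$, $\ \E\xi_m\xi_{m'}=0$ for all $m'\ne m$, and
\[
\E\xi_m^2=\psi\triangleq\frac1{t^2(k-1)}.
\]
If $A\neq0$, then $\Pr\{h(A)=M\}=1/k+t(1-1/k)$ gives
\[
\E\xi_A=1,\qquad\E\xi_A^2=\psi+\frac{k-2}{t(k-1)} .
\]
We claim that $\E\xi_A^2\le\psi+2$ and $\psi\le24/B'$. Note that $B'\le k$. If $k\ge3$, then $e^{\eps'}>k-1$, so $t\ge(k-2)/(2(k-1))\ge1/4$. This gives the first claim, and also $\psi\le16/(k-1)\le24/k$. If $k=2$, the first claim is immediate, and
\[
\psi=\Big(1+\frac2{e^{\eps'}-1}\Big)^2\le2+\frac8{(e^{\eps'}-1)^2}\le\frac{12}{B'} .
\]
Now remove the conditioning. Equation~\eqref{eq:select} gives $\E\hat f_j=f_j(x)$. Label $j$ appears $\pi_j$ times on average and all cross terms vanish, so
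\[
\E\langle g,\hat f\rangle^2\le\sum_j\frac{4g_j^2}{\pi_j^2}\Big(\psi\pi_j+2\cdot\frac{\pi_jf_j(x)}2\Big).
\]
This is the stated bound. \qed

\subsection*{Proof of Lemma~\ref{lem:kelly}}
Let $\mathcal C$ be the closed convex hull of the vectors $W(x)=(W_j(x))_{j\in\cJ}$. It is a compact set of profiles, and it contains a vector with positive entries. So $\sum_jm_j\ln z_j$ attains its maximum over $\mathcal C$ at a vector $u$ with positive entries. The derivative at $u$ in the direction $W(x)-u$ is nonpositive. With \eqref{eq:leak}, this gives
\[
\sum_j\frac{m_jW_j(x)}{u_j}\le\sum_jm_j\le nB .
\]
Finally, $u$ is a limit of vectors $\nu W$ with $\nu$ finitely supported, and one of these is at least $u/2$. \qed

\subsection*{Proof of Lemma~\ref{lem:contract}}
Write $\mu-\mu'=\TV(\mu,\mu')(\rho-\rho')$ for distributions $\rho,\rho'$. Both $\rho Q(y)$ and $\rho'Q(y)$ lie in $[w_y,e^{\eps'}w_y]$. Hence
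\[
|\rho Q(y)-\rho'Q(y)|\le(e^{\eps'}-1)w_y,\qquad\sum_y|\rho Q(y)-\rho'Q(y)|\le2\Big(1-\sum_yw_y\Big)\le2(1-e^{-\eps'}).
\]
The first claim follows because $(e^{\eps'}-1)^2e^{-\eps'}\le B'$. Its left side bounds the $\chi^2$ divergence, and hence the KL divergence, between $\mu Q$ and $\mu'Q$. By the chain rule and Pinsker's inequality, the two transcript laws are within $\sqrt{NB'}\,\TV(\mu,\mu')\le1/2$ in $\TV$. So they share mass at least $1/2$. The two losses always sum to at least $\|\theta(\mu)-\theta(\mu')\|^2/2$, which gives the second claim. \qed

\subsection*{Proof of Corollary~\ref{cor:sparse}}
We use Theorem~1 of \citet{akls21}. For $s\le d/100$ and $\beta$ below a small constant, it shows that a non-interactive $1$-LDP scheme needs $\Omega(s^2\log(d/s)/\beta^2)$ clients to estimate every $s$-sparse distribution to $\TV$ distance $\beta$ with probability $0.9$.

Take a $1$-LDP scheme with $N$ clients and squared $\ell_2$ risk $r$, and project its output onto $\cP$. The error of the projection is $2s$-sparse and has expected squared norm at most $4r$. So its expected squared $\TV$ error is at most $2sr$. By Markov's inequality, the $\TV$ error is at most $\sqrt{20sr}$ with probability $0.9$. Hence
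\[
r_0(N,\infty,1)\ge c\min\big(1/s,\ s\log(d/s)/N\big).
\]
Theorem~\ref{thm:main}(1) gives $r_0(N,\infty,1)\le2r_\gamma(n,b,\infty)$ for $N=\lceil Cn2^b/\gamma\rceil$. \qed

\subsection*{Proof of Theorem~\ref{thm:nobg}}
\emph{Part 1.} We match the source at several background levels and extrapolate to level zero. Take a source scheme with worst-case risk $r$, and let $\nu^*$ and $Q$ be as in Lemma~\ref{lem:convert}. Put $\alpha=1/(16D^2)$ and $\lambda=C_0\Gamma n/\alpha$. The map $\Phi(\tau)=\theta(\tau p+(1-\tau)\nu^*)$ is a polynomial of degree at most $D$. For $\tau\in[1/2,1-\alpha]$, condition (A) holds with $\mu=p$ and $\sigma=(1-\tau)\nu^*$. So one Poisson sample of reports yields statistics $\tilde T_\tau$ with $\E\|\tilde T_\tau-\Phi(\tau)\|^2\le r$ for every such $\tau$.

Map $[1/2,1-\alpha]$ increasingly and affinely onto $[-1,1]$. The point $\tau=1$ goes to
\[
x=1+\frac{2\alpha}{1/2-\alpha}\le1+\frac2{7D^2}.
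\]
Let $\tau_0,\dots,\tau_D$ be the preimages of the points $\cos(l\pi/D)$, at which the Chebyshev polynomial $\mathsf{Ch}_D$ equals $(-1)^l$. Lagrange interpolation gives $\Phi(1)=\sum_lc_l\Phi(\tau_l)$ with fixed coefficients $c_l$. Since $x$ lies to the right of all nodes, $c_l$ has sign $(-1)^l$. Using $\mathsf{Ch}_D(\cosh y)=\cosh(Dy)$ and $\cosh y\ge1+y^2/2$,
\[
\sum_l|c_l|=\mathsf{Ch}_D(x)\le\cosh\sqrt{4/7}<\sqrt2 .
\]
By Minkowski's inequality, $\sum_lc_l\tilde T_{\tau_l}$ estimates $\theta(p)=\Phi(1)$ with risk at most $2r$. Fixing the number of clients gives $4r$.

\emph{Part 2.} A background of mass $\beta$ moves $\theta$ by at most $\beta$. So $r_\beta(n,b,\eps)\le4\beta^2$, and Theorem~\ref{thm:main}(1) applies with $\gamma=\beta$.

\emph{Part 3.} By a majority vote, $n_1=O(n)$ clients achieve error probability $0.01$. With $\gamma=1/(500n_1)$, the probability that some sample comes from the background is at most $0.002$. So $r_\gamma(n_1,b,\eps)\le4\cdot0.012$. Theorem~\ref{thm:main}(1) gives $r_0(N,b',\eps')\le0.096$ with $N=O(\Gamma n^2)$. The sign of an estimate is wrong only if its squared error is at least $1$, so the test is solved. \qed

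\subsection*{Proof of Theorem~\ref{thm:tight}}
\emph{Part 1.} Let $k$ be a multiple of $2^b-1$. For $v\in\{0,1\}^k$, let $p_v(j)=\gamma v_j/k$ for $j\in[k]$, with the remaining mass on a symbol $0$. Let $\theta(p_v)=v/\sqrt k$. We use the grouping scheme of \citet{hmow18}. Split $[k]$ into groups of $2^b-1$ symbols, and assign $m$ clients to each group. A client reports its sample if it lies in the group.

Under $\mu=(1-\gamma)p_v+\gamma\nu$, the empirical frequency $\hat\mu(j)$ is unbiased with variance at most $\mu(j)/m$, and $\sum_{j\in[k]}\mu(j)\le2\gamma$. The estimates
\[
\hat v_j=\frac{k(\hat\mu(j)-\gamma\nu(j))}{\gamma(1-\gamma)}
\]
therefore give risk at most $8k/(\gamma m)$. Taking $m=\lceil800k/\gamma\rceil$ gives risk at most $1/100$ with $n=\Theta(k^2/(\gamma2^b))$.

Flipping one entry of $v$ moves $p_v$ by $\gamma/k$ in $\TV$. Draw $v$ uniformly and apply Lemma~\ref{lem:contract} to each coordinate of $\theta$, conditioning on the others. If $N\le k^2/(4\gamma^2B')$, each coordinate contributes at least $1/(8k)$ to the private risk. This threshold is $\Theta(n2^b/(\gamma B'))$.

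\emph{Part 2.} Let $\cX=\{0,1\}$ and $z=p(1)$. One-bit clients send their samples. The empirical frequency $\hat z$ satisfies
\[
\E H^2\le\E\frac{(\hat z-z)^2}{z(1-z)}=\frac1n,\qquad\text{where }H^2\triangleq(\sqrt{\hat z}-\sqrt z)^2+(\sqrt{1-\hat z}-\sqrt{1-z})^2,
\]
and $H=0$ when $z\in\{0,1\}$. We use plug-in estimators.

For $\beta\le1/10$, let $\theta=\min(z,10\beta)$. As a function of $\sqrt z$ it has Lipschitz constant $2\sqrt{10\beta}$, so $n=\lceil40/\beta\rceil$ clients achieve risk $\beta^2$. Lemma~\ref{lem:contract} with $z=0$ and $z=10\beta$ shows that the private risk exceeds $8\beta^2$ unless $N=\Omega(\beta^{-2})=\Omega(n/\beta)$.

Next let $\theta=\mathsf{Ch}_D(1-2z)$, a polynomial functional of degree $D$. Writing $z=\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$, we have $\theta=\cos D\varphi$. Comparing an arc of the unit circle with its chord gives $|\hat\varphi-\varphi|\le\pi H$. So the one-bit risk is at most $\pi^2D^2/n$. For $N\ge D^4$ private clients, compare $z=0$ with $z=1/(4\sqrt N)$. At the latter point $2\sqrt z\le\varphi\le\pi\sqrt z\le\pi/(2D)$, so
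\[
1-\cos D\varphi\ge2(D\varphi)^2/\pi^2\ge8D^2z/\pi^2 .
\]
By Lemma~\ref{lem:contract} and monotonicity in $N$, the private risk is at least $c\min(1,D^4/N)$. For large $n$, reaching risk $4\pi^2D^2/n$ therefore requires $N=\Omega(D^2n)$.

\emph{Part 3.} We combine a rare event with a key that is needed to interpret it, in the spirit of the masked parity problem of \citet{klnrs11}. Let $m=\lfloor n/3\rfloor\ge6$, $\ \rho=3/m$ and $\mathcal G=\{0,1\}^{b-1}$. Let $\cX$ be the disjoint union of $\mathcal G$ and $\mathcal G\times\{\pm1\}$. For $a\in\mathcal G$ and $\theta\in\{\pm1\}$, a sample from $p_{a,\theta}$ equals the key $a$ with probability $1-\rho$. Otherwise it is a pair $(z,\theta(-1)^{a\cdot z})$ with $z$ uniform in $\mathcal G$.

Use three groups of $m$ clients. The first reports keys, the second reports pairs with sign $+1$, and the third reports pairs with sign $-1$. Each client needs $|\mathcal G|+1\le2^b$ messages. Except with probability $\rho^m+e^{-\rho m}<0.1$, the server receives the key and at least one pair, and these determine $\theta$.

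For an $\eps'$-LDP channel $Q$, put $D_y(z)=Q(y|z,+1)-Q(y|z,-1)$. Then
\[
p_{a,+1}Q(y)-p_{a,-1}Q(y)=\rho\,\E_z[(-1)^{a\cdot z}D_y(z)].
\]
Average over a uniform key. Parseval's identity and Lemma~\ref{lem:contract} give
\[
\E_a\,\mathsf{KL}(p_{a,+1}Q\,\|\,p_{a,-1}Q)\le\frac{\rho^2}{|\mathcal G|}\,\E_z\sum_y\frac{D_y(z)^2}{w_y}\le\frac{2\rho^2B'}{|\mathcal G|}.
\]
The divergences of independent reports add. By Pinsker's inequality, solving the test requires total divergence at least $1$ for every key. Hence $N\ge|\mathcal G|/(2\rho^2B')=\Omega(n^22^b/B')$. \qed

\end{document}
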